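\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}

\begin{document}

\title{On an Elementary Proof of the Marginal Eigenvalue Density for Weighted Sums of Uncorrelated Complex Wishart Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ergodic sum rate of a multiuser multiple-input multiple-output (MIMO) channel under Rayleigh fading is governed by the eigenvalues of a sum of Wishart matrices. Kumar, Pivaro, Fraidenraich and Dias expressed the marginal eigenvalue density as a ratio of two determinants, for positively weighted sums of independent complex central Wishart matrices whose covariances are multiples of the identity. Their proof takes a confluent limit in the known density of a semicorrelated Wishart matrix.

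We give a short proof of their formula that starts from the Gaussian entries. One Gaussian integral factorizes the mean trace of the squared resolvent, because a diagonal entry of the sum is independent of the complementary block. This gives the Laplace transform of the eigenvalue distribution, and one polynomial division shows that the ratio of determinants has the same transform.

The proof needs no joint eigenvalue density, unitary group integral, anticommuting variables or confluent limit. It covers all dimensions, integer degrees of freedom and positive weights. Summands of equal scale are merged first, which is necessary for the formula to be defined.
\end{abstract}

\begin{IEEEkeywords}
Wishart matrices, marginal eigenvalue density, Laplace transform, polynomial interpolation, ergodic sum capacity.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Wishart matrices and MIMO channels}

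\IEEEPARstart{R}{andom} matrices describe wireless links with several antennas at each end, and many performance measures of such links depend only on eigenvalues. Telatar \cite{Telatar} computed the ergodic capacity of a single-user Rayleigh channel by integrating a logarithm against the marginal eigenvalue density of a Wishart matrix. When several users reach one receiver with different powers, a weighted sum of independent Wishart matrices takes the place of that matrix. For uncorrelated summands, Kumar, Pivaro, Fraidenraich and Dias \cite[Proposition~1]{KPFD} gave the marginal density in closed form. Their result is the subject of this paper.

\subsection{Earlier derivations}

In \cite{KPFD} the channel matrices are stacked, so that the sum becomes one semicorrelated Wishart matrix whose covariance has repeated eigenvalues. The density for distinct covariance eigenvalues is then quoted, and these eigenvalues are made to coalesce. Most of the difficulty lies in the quoted density. We know of three routes to that density or to its confluent form.

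The first route passes through the joint density of all eigenvalues. Alfano, Tulino, Lozano and Verd\'u \cite{ATLV} found the marginal density for one-sided correlation. Simon, Moustakas and Marinelli \cite{SMM} derived the joint density by character expansions, and Chiani, Win and Shin \cite{CWS} obtained it for arbitrary multiplicities. This route requires the Jacobian of a matrix decomposition, the Harish-Chandra--Itzykson--Zuber (HCIZ) integral or an equivalent identity, and an integration over all eigenvalues but one.

The second route treats the sum as a P\'olya ensemble. Kuijlaars and Rom\'an \cite{KR} proved that this class is closed under addition. Kieburg \cite{Kieburg} computed its correlation kernel, and Claeys and Zhang \cite{CZ} recently extended the kernel formula to a larger class. The related derivative principle, for which see \cite{KZ}, recovers the joint eigenvalue density from that of the diagonal entries. Here too the passage from the matrix to its eigenvalues rests on the HCIZ integral.

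The third route, on which \cite{KPFD} relies, is due to Recher, Kieburg, Guhr and Zirnbauer \cite{RKG,RKGZ}. It avoids the joint density by writing a ratio of characteristic polynomials as an integral over commuting and anticommuting vectors. It then uses superbosonization or a generalized Hubbard--Stratonovich transformation, a singular change of variables for a supermatrix, and a residue calculation.

\subsection{Contribution of this paper}

We prove the formula of \cite{KPFD} using elementary linear algebra and the uniqueness of Laplace transforms. The idea is to start from the \emph{square} of the resolvent. For every positive definite $m\times m$ matrix $\bA$, with adjugate $\adj\bA=(\det\bA)\bA^{-1}$, we have
\begin{equation}\label{eq:gauss}
\tr\bA^{-2}=\frac{1}{\pi^m}\int_{\mathbb{C}^m}\bz^\dagger(\adj\bA)\,\bz\;e^{-\bz^\dagger\bA\bz}\,d\bz .
\end{equation}
When $\bz$ lies on the first coordinate axis, the exponential involves only the entry $A_{11}$, and the factor in front of it involves only the complementary block. For a sum of Wishart matrices shifted by a multiple of the identity, these two are independent, and unitary invariance makes all directions of $\bz$ equivalent. The expectation of \eqref{eq:gauss} therefore splits into two elementary averages.

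The closest earlier argument is that of \cite{RKGZ}, which also combines Gaussian vector integrals with unitary invariance. Our two averages correspond to the radial and circular integrals in \cite[eq.~(35)]{RKGZ}; identity \eqref{eq:gauss} reaches them without superanalysis. Rotating a vector to the first axis so as to expose the complementary determinant is familiar from eigenvalue deflation \cite{EKS}. The stacking of the channel matrices is as in \cite{CWS,KPFD}, and the Cauchy--Binet evaluation of a mean characteristic polynomial is standard. Our contribution is the factorization through \eqref{eq:gauss}, which we have not seen used for this purpose, together with a direct verification of the determinant that handles all multiplicities at once.

Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:solution} states the results. Section~\ref{sec:app} applies them to the ergodic capacity, Section~\ref{sec:examples} works out two small cases, and Section~\ref{sec:concl} concludes. The complete proof is in Appendices~\ref{AppA} and~\ref{AppB}.

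\section{Preliminaries}\label{sec:prelim}

Let $m,K,p_1,\dots,p_K$ be positive integers. Let $\bH_1,\dots,\bH_K$ be independent matrices of sizes $p_k\times m$ with independent $\mathcal{CN}(0,1)$ entries. For $\sigma_k>0$, the matrix $\bW_k=\sigma_k^2\bH_k^\dagger\bH_k$ has the complex central Wishart distribution $\mathcal{CW}_m(p_k,\sigma_k^2\bI_m)$. Given weights $a_k>0$, put
\begin{equation}\label{eq:model}
\bW=\sum_{k=1}^K\frac{a_k}{p_k}\bW_k,\qquad v_k=\frac{a_k\sigma_k^2}{p_k},\qquad p=\sum_{k=1}^Kp_k .
\end{equation}
The marginal eigenvalue distribution is the law of an eigenvalue of $\bW$ chosen uniformly among the $m$ eigenvalues.

Stacking the $\bH_k$ into a $p\times m$ matrix $\bH$ gives
\[
\bW=\bH^\dagger\bV\bH,\qquad \bV=\diag(v_1\bI_{p_1},\dots,v_K\bI_{p_K}).
\]
Two blocks with the same scale $v_k$ can be regarded as one block whose number of degrees of freedom is the sum of theirs. Hence there is no loss in taking the $v_k$ distinct. We define
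\begin{equation}\label{eq:q}
q(x)=\det(\bI_p+x\bV)=\prod_{k=1}^K(1+v_kx)^{p_k}=\sum_{r\ge0}q_rx^r .
\end{equation}

Let $\bW'$ be $\bW$ with its first row and column removed. An empty determinant equals $1$. We shall use three immediate properties of the model.
\begin{enumerate}
\item[(P1)] For every fixed unitary $\bU$, the matrix $\bU^\dagger\bW\bU$ has the law of $\bW$, since $\bH\bU$ has the law of $\bH$.
\item[(P2)] $W_{11}$ and $\bW'$ are independent, since $W_{11}$ depends on the first column of $\bH$ and $\bW'$ on the other columns.
\item[(P3)] $\E\,e^{-tW_{11}}=1/q(t)$ for $t\ge0$, since $W_{11}=\sum_lV_{ll}|H_{l1}|^2$ and the $|H_{l1}|^2$ are independent exponential variables of mean $1$.
\end{enumerate}

We write $[x^n]F(x)$ for the coefficient of $x^n$ in the Taylor series of $F$ at $0$. We also use the uniqueness theorem for Laplace transforms \cite[Ch.~II]{Widder}: a finite signed measure on $[0,\infty)$, or a continuous function of at most polynomial growth on $[0,\infty)$, is determined by its Laplace transform on $(0,\infty)$.

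\section{Proposed Solution}\label{sec:solution}

We first state the formula to be proved, and then the transform through which we prove it.

\subsection{Closed-form expression for the marginal density}

For $v,\lambda>0$ and positive integers $i,j$, let
\begin{align}
f_j(v,\lambda)&=\Gamma(j)\,v^{j-m-1}e^{-\lambda/v}L_{j-1}^{(m-j+1)}(\lambda/v),\label{eq:f}\\
g_i(\lambda)&=\lambda^{m-i}/\Gamma(m-i+1),\label{eq:g}\\
h_{i,j}(v)&=v^{j-i}\,\Gamma(i)/\Gamma(i-j+1).\label{eq:h}
\end{align}
Here $1/\Gamma$ vanishes at the nonpositive integers, and the Laguerre polynomials are given, for any real $\nu$ and $\xi>0$, by Rodrigues' formula
\begin{equation}\label{eq:rodrigues}
L_n^{(\nu)}(\xi)=\frac{\xi^{-\nu}e^{\xi}}{n!}\,\frac{d^n}{d\xi^n}\bigl(\xi^{n+\nu}e^{-\xi}\bigr).
\end{equation}
Index rows by $i=1,\dots,p$. Index columns by the $p$ pairs $(k,j)$ with $1\le k\le K$ and $1\le j\le p_k$, in lexicographic order. Form the row vector $\vf(\lambda)=[f_j(v_k,\lambda)]$, the column vector $\vg(\lambda)=[g_i(\lambda)]$ and the $p\times p$ matrix $\vh=[h_{i,j}(v_k)]$.

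\medskip
\emph{Proposition 1 (Kumar, Pivaro, Fraidenraich and Dias \cite{KPFD}):} Let $v_1,\dots,v_K$ be distinct and let $p\ge m$. Then $\vh$ is invertible, and the marginal eigenvalue distribution of the matrix $\bW$ in \eqref{eq:model} has the density
\begin{equation}\label{eq:main}
P_\lambda(\lambda)=c\,\det\begin{bmatrix}0&\vf(\lambda)\\ \vg(\lambda)&\vh\end{bmatrix},\qquad c^{-1}=-m\det\vh,\qquad\lambda>0 .
\end{equation}

\emph{Proof:} Appendix~\ref{AppB} deduces this from Proposition~2 below.
\medskip

Both hypotheses are implicit in \cite{KPFD}. The Wishart densities used there require $p_k\ge m$ for every $k$, and $\det\vh=0$ if two of the $v_k$ coincide. For completeness, a remark in Appendix~\ref{AppB} treats $p<m$. In that case \eqref{eq:main} is still the density on $(0,\infty)$, and there is also an atom of mass $1-p/m$ at $0$.

\subsection{Laplace transform of the marginal distribution}

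\emph{Proposition 2:} For the matrix $\bW$ in \eqref{eq:model} and every $t>0$,
\begin{equation}\label{eq:M}
M(t):=\E\tr e^{-t\bW}=\frac1t\,[x^{m-1}]\,\frac{(t+x)^m\,q(x)}{q(t+x)} .
\end{equation}
The $v_k$ need not be distinct, and $p<m$ is allowed.

\emph{Proof:} The proof is given in Appendix~\ref{AppA}.
\medskip

We do not claim \eqref{eq:M} as a new formula. It is the Laplace-domain form of the diagonal of the contour-integral kernel in \cite[Corollary~III.3]{Kieburg} and \cite[Theorem~1]{CZ}. For $K=1$ the transform was computed with Laguerre polynomials by Haagerup and Thorbj{\o}rnsen \cite{HT}. Our proof uses none of these results.

\section{Application}\label{sec:app}

Consider a multiple access channel with $m$ receiving antennas and uncorrelated Rayleigh fading known to the receiver. User $k$ divides power $a_k$ equally among $p_k$ antennas, and the noise has unit variance. The ergodic sum rate is
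\[
\mathcal{C}=\E\log_2\det(\bI_m+\bW).
\]
Apply Frullani's integral $\ln(1+\lambda)=\int_0^\infty(1-e^{-t\lambda})e^{-t}\,dt/t$ to each eigenvalue. The integrand is nonnegative, so we may take expectations under the integral and obtain
\begin{equation}
\mathcal{C}=\frac1{\ln2}\int_0^\infty\bigl(m-M(t)\bigr)\frac{e^{-t}}{t}\,dt ,
\end{equation}
where $M$ is the rational function \eqref{eq:M}. Equal scales need no separate treatment in this expression.

Under the hypotheses of Proposition~1 we also recover the determinantal expression of \cite{KPFD}. By the Schur complement formula, \eqref{eq:main} reads $mP_\lambda=\vf\,\vh^{-1}\vg$, and $g_\mu=0$ for $\mu>m$. Cramer's rule then gives
\begin{equation}
\mathcal{C}=-mc\sum_{\mu=1}^m\det\vh^{(\mu)},
\end{equation}
where $\vh^{(\mu)}$ is $\vh$ with row $\mu$ replaced by $\int_0^\infty g_\mu(\lambda)\,\vf(\lambda)\log_2(1+\lambda)\,d\lambda$. In \cite{KPFD} these scalar integrals are written as Meijer-G functions.

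\section{Worked Examples}\label{sec:examples}

Two small cases allow the signs and normalizations to be checked by hand. For $m=2$, formula \eqref{eq:M} becomes
\begin{equation}\label{eq:m2}
M(t)=\frac{2+q_1t}{q(t)}-\frac{t\,q'(t)}{q(t)^2}.
\end{equation}

\emph{Case I (one scale, repeated).} Take $K=1$, $p_1=2$ and $v_1=1$. Then $\vf=e^{-\lambda}(1,\,2-\lambda)$ and $\vh^{-1}\vg=(\lambda,\,1-\lambda)^T$. Formulas \eqref{eq:main} and \eqref{eq:m2} give
\[
2P_\lambda(\lambda)=(2-2\lambda+\lambda^2)e^{-\lambda},\qquad M(t)=\frac2{1+t}-\frac2{(1+t)^2}+\frac2{(1+t)^3}.
\]
This is the known density for the $2\times2$ Rayleigh channel \cite{Telatar}.

\emph{Case II (two scales).} Take $K=2$, $p_1=p_2=1$, $v_1=1$ and $v_2=1/2$. Then $\vf=(e^{-\lambda},\,4e^{-2\lambda})$ and $\vh^{-1}\vg=(2\lambda-1,\,1-\lambda)^T$. The same formulas give
\[
2P_\lambda(\lambda)=(2\lambda-1)e^{-\lambda}+4(1-\lambda)e^{-2\lambda},\qquad
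M(t)=\frac2{(1+t)^2}-\frac1{1+t}+\frac4{2+t}-\frac4{(2+t)^2}.
\]

In both cases $M$ is, term by term, the Laplace transform of $2P_\lambda$, and $M(0)=2$.

\section{Conclusions}\label{sec:concl}

We have derived the marginal eigenvalue density of a positively weighted sum of independent uncorrelated complex central Wishart matrices directly from the Gaussian entries. The only integrals evaluated are the covariance of a Gaussian vector and Laplace transforms in one variable. Multiplicities require no extra work, since they enter only as the orders of the zeros of $q$. The argument is specific to the marginal distribution. It does not give the joint density or the higher correlation functions, for which the methods of \cite{CWS,KR,Kieburg} are available.

\appendices

\section{Proof of Proposition 2}\label{AppA}

\emph{Step 1: factorization.} A complex Gaussian vector with density $\pi^{-m}(\det\bA)\,e^{-\bz^\dagger\bA\bz}$ has covariance $\bA^{-1}$. The mean of $\bz^\dagger\bA^{-1}\bz$ under this density is therefore $\tr\bA^{-2}$, which is \eqref{eq:gauss}.

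Take $\bA=s\bI_m+\bW$ with $s>0$. Fix $\bz$ and write $\bz=\sqrt t\,\bU\mathbf{e}_1$, where $t=\|\bz\|^2$, $\bU$ is unitary and $\mathbf{e}_1$ is the first coordinate vector. Since $\bU^\dagger(\adj\bA)\bU=\adj(\bU^\dagger\bA\bU)$, property (P1) shows that the integrand of \eqref{eq:gauss} has the same mean at $\bz$ as at $\sqrt t\,\mathbf{e}_1$. By (P2) and (P3), this mean is
\[
\E\Bigl[t\,\det(s\bI_{m-1}+\bW')\,e^{-t(s+W_{11})}\Bigr]=\frac{t\,e^{-st}}{q(t)}\;\E\det(s\bI_{m-1}+\bW').
\]
The integrand is nonnegative, so expectation and integration may be exchanged. The ball $\|\bz\|^2\le t$ has volume $\pi^mt^m/m!$. Hence
\begin{equation}\label{eq:factor}
\E\tr(s\bI_m+\bW)^{-2}=\frac{\E\det(s\bI_{m-1}+\bW')}{(m-1)!}\int_0^\infty e^{-st}\phi(t)\,dt,\qquad \phi(t)=\frac{t^m}{q(t)} .
\end{equation}

\emph{Step 2: the mean determinant.} By the Cauchy--Binet formula, the principal minor of $\bW$ on a set $J$ of $r$ indices equals $\sum_{|I|=r}\det\bV_{I,I}\,|\det\bH_{I,J}|^2$. The $r!$ terms in the expansion of $\det\bH_{I,J}$ are orthonormal random variables, so this minor has mean $r!\,q_r$. Expanding $\det(s\bI_{m-1}+\bW')$ in principal minors gives
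\begin{equation}\label{eq:char}
\frac{\E\det(s\bI_{m-1}+\bW')}{(m-1)!}=\sum_{r=0}^{m-1}\binom{m-1}{r}\frac{r!\,q_r\,s^{m-1-r}}{(m-1)!}=\sum_{r=0}^{m-1}q_r\frac{s^{m-1-r}}{(m-1-r)!}.
\end{equation}

\emph{Step 3: comparison of transforms.} Since $(s+\lambda)^{-2}=\int_0^\infty te^{-(s+\lambda)t}dt$, the left side of \eqref{eq:factor} is the Laplace transform of $tM(t)$. The function $\phi$ is rational, has no pole on $[0,\infty)$, and vanishes to order $m$ at $0$. For $l<m$, integration by parts therefore gives $s^l\int_0^\infty e^{-st}\phi\,dt=\int_0^\infty e^{-st}\phi^{(l)}dt$. Inserting \eqref{eq:char} in \eqref{eq:factor} and using uniqueness of Laplace transforms, we obtain
\[
tM(t)=\sum_{r=0}^{m-1}q_r\frac{\phi^{(m-1-r)}(t)}{(m-1-r)!}=[x^{m-1}]\,q(x)\,\phi(t+x).
\]
This is \eqref{eq:M}. \hfill$\blacksquare$

\section{Proof of Proposition 1}\label{AppB}

We show that the right side of \eqref{eq:main} has Laplace transform $M(t)/m$.

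\emph{Step 1: the entries as derivatives.} For a function $F$ of $x$ that is smooth near the points $1/v_k$, let $\vd(F)$ be the row vector whose entry in column $(k,j)$ is $F^{(j-1)}(1/v_k)$. Put $\vu(y)=(1,y,\dots,y^{p-1})^T$. Definitions \eqref{eq:f}--\eqref{eq:rodrigues} say that
\begin{equation}\label{eq:entries}
\vf(\lambda)=\vd(x^me^{-\lambda x}),\qquad \vg(\lambda)=[y^{m-1}]\,e^{\lambda y}\vu(y),\qquad \text{row $i$ of }\vh=\vd(x^{i-1}).
\end{equation}
If $R$ is a polynomial of degree less than $p$ with coefficient row $\mathbf{r}$, then $\vd(R)=\mathbf{r}\vh$. If this vector is zero, then $R$ has $p$ zeros counted with multiplicity, so $R=0$. Thus $\vh$ is invertible, and
\begin{equation}\label{eq:interp}
\vd(R)\,\vh^{-1}\vu(y)=R(y)\qquad\text{whenever }\deg R<p .
\end{equation}

\emph{Step 2: the transform of the determinant.} Let $\rho(\lambda)$ be $m$ times the right side of \eqref{eq:main}. The Schur complement formula gives $\rho=\vf\,\vh^{-1}\vg$. This is a sum of polynomials multiplied by the exponentials $e^{-\lambda/v_k}$, so it is integrable on $(0,\infty)$. By \eqref{eq:entries}, for $t>0$,
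\begin{equation}\label{eq:lap}
\int_0^\infty e^{-t\lambda}\rho(\lambda)\,d\lambda=[y^{m-1}]\;\vd\!\left(\frac{x^m}{x+t-y}\right)\vh^{-1}\vu(y).
\end{equation}
The derivatives in $x$ and $y$ commute with the integral, because $x+t-y$ is bounded below by a positive constant for $x$ near $1/v_k$ and real $|y|<t$.

\emph{Step 3: one polynomial division.} For such $y$ we have $q(t-y)>0$. Define
\begin{equation}\label{eq:R}
R(x)=\frac{1}{x+t-y}\left(x^m-(y-t)^m\,\frac{q(-x)}{q(t-y)}\right).
\end{equation}
The bracket is a polynomial in $x$ of degree at most $p$, since $m\le p$, and it vanishes at $x=y-t$. So $R$ is a polynomial of degree less than $p$. Moreover $q(-x)$ vanishes to order $p_k$ at $1/v_k$, so $\vd(R)=\vd\bigl(x^m/(x+t-y)\bigr)$. By \eqref{eq:interp}, the right side of \eqref{eq:lap} equals
\[
[y^{m-1}]\,\frac1t\left(y^m-(y-t)^m\frac{q(-y)}{q(t-y)}\right)=\frac1t\,[y^{m-1}]\,\frac{(t+y)^m\,q(y)}{q(t+y)} .
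\]
For the last equality we dropped $y^m$ and replaced $y$ by $-y$; the signs combine to $-(-1)^m(-1)^{m-1}=1$.

By Proposition~2, this is $M(t)$. The finite signed measure $\rho(\lambda)\,d\lambda/m$ and the marginal eigenvalue distribution thus have the same Laplace transform $M(t)/m$, and so they coincide. \hfill$\blacksquare$

\medskip
\emph{Remark (the case $p<m$).} Only the bound on $\deg R$ used $p\ge m$. In general, let
\[
T(x)=\frac{x^m-(y-t)^m}{x+t-y},
\]
which is a polynomial in $x$, $y$ and $t$. Then $R-T$ has degree less than $p$ in $x$. The error made in applying \eqref{eq:interp} to $R$ is therefore $\vd(T)\vh^{-1}\vu(y)-T(y)$, a polynomial in $y$ and $t$. It follows that $M(t)-\int_0^\infty e^{-t\lambda}\rho(\lambda)\,d\lambda$ is a polynomial in $t$. If $p<m$, then $\bW$ has rank $p$ almost surely, so this polynomial tends to $m-p$ as $t\to\infty$ and must equal that constant. Hence the marginal distribution is $\rho(\lambda)\,d\lambda/m$ plus an atom of mass $1-p/m$ at $0$.

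\end{document}
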